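# Disjunctions of Order Constraints in Multinomial Processing Tree Models: Exact Representation and Optimal Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Multinomial processing tree (MPT) models can express any partial order on category probabilities. This note asks whether they can also express that *at least one* of several orders holds. They cannot always do so. The disjunction of two linear orders is an MPT model if and only if the orders differ by a separable permutation. More generally, a finite union of polytopes with a common affine hull is an MPT model if and only if a certain graph, computable by linear programming, is connected. Two quantitative results follow. Representable disjunctions of orders on $k$ multinomial probabilities need $k\log_2k+O(k)$ parameters in the worst case, although their dimension is $k-1$. For each disjunction of orders that is not representable, the best approximation by trees of depth $n$ has error $\exp(-\Theta(n^2))$.

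KEYWORDS: Multinomial processing tree models, order constraints, separable permutations, polynomial approximation

---

Multinomial processing tree (MPT) models describe categorical responses as the end points of sequences of latent chance events (Batchelder & Riefer, 1999). Two closure results bring ordinal hypotheses into this framework. Knapp and Batchelder (2004) removed linear orders on independent parameters by reparameterization. Klauer, Singmann, and Kellen (2015) did the same for orders on probabilities that sum to one, by writing the admissible distributions as mixtures of the vertices of a convex polytope.

Take their example of the two-high-threshold model (2HTM), in which a latent state produces three confidence levels with probabilities $\eta_1,\eta_2,\eta_3$. Suppose that a theory predicts a monotone use of the scale but leaves the direction to the respondent's response style. The hypothesis is then
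$$\eta_1\ge\eta_2\ge\eta_3\quad\text{or}\quad\eta_3\ge\eta_2\ge\eta_1 .$$
Mixing vertices no longer works, because it also produces non-monotone distributions such as $(1/2,0,1/2)$. The same difficulty arises for unimodality with an unknown mode and for stochastic transitivity with an unknown ranking.

Is the MPT class closed under such disjunctions? The hypothesis above does have an exact tree representation. However, no tree with any number of parameters represents
$$\eta_1\ge\eta_2\ge\eta_3\ge\eta_4\quad\text{or}\quad\eta_2\ge\eta_4\ge\eta_1\ge\eta_3 ,$$
although both orders contain the uniform distribution.

The closest earlier work is in real algebraic geometry. Fernando and Ueno (2023, Theorem 1.4) proved that a finite union of $d$-dimensional polytopes in $\mathbb R^d$ is a polynomial image of the $d$-dimensional ball exactly when it is connected by analytic paths. They use a graph of arcs, or "bridges", between the polytopes, and Fernando (2025) showed that bridges can be taken to be moment curves. Ghys (2017), starting from an observation of Kontsevich, proved that the permutations undergone by graphs of polynomials passing through a common point are exactly the separable ones. Kontsevich's observation is what lies behind the counterexample above.

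These results do not settle the question, because a tree is a polynomial map of a restricted kind. Some of Fernando and Ueno's sets are not MPT models, and their bound on the number of parameters fails for trees. The present note gives the criterion for trees, a linear certificate for the absence of a bridge, and the worst-case number of parameters. It also determines how closely the obstruction can be evaded. To my knowledge, this last result is new for unrestricted polynomial maps as well.

The next section proves the criterion. The quantitative results and some applications follow.

## Disjunctions of Constraints on Multinomial Probabilities

Let $\Delta$ be the set of probability vectors of a multinomial or product-multinomial design, and let $W$ be its Euclidean diameter. A point is *positive* if all of its coordinates are positive.

The links leaving a node of a tree carry either $\theta_s$ and $1-\theta_s$, for one of $S$ independent parameters, or fixed probabilities, as in Klauer et al. (2015). The *depth* is the largest number of parameter links on a branch. One tree per multinomial defines an *MPT map* $f:[0,1]^S\to\Delta$. A subset of $\Delta$ *is an MPT model* if it is the image of such a map.

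At depth $n$, each coordinate of $f$ is a non-negative combination of products of at most $n$ factors $\theta_s$ or $1-\theta_s$. It is therefore a polynomial of degree at most $n$. It also has the *face property*: if it vanishes at a point, it vanishes on the smallest face of the cube containing that point.

Consider $M=Q_1\cup\dots\cup Q_R$, where the *pieces* $Q_r\subseteq\Delta$ are polytopes with a common affine hull $A$, of dimension at least one, that contains a positive point.¹ Interiors and balls are taken relative to $A$. Interior points of pieces are then positive. Each piece is described by finitely many inequalities $a\ge0$, where the *constraints* $a$ are non-constant affine functions on $A$. Where distances matter, their gradients are scaled to length one. A point is *generic* if no constraint of any piece vanishes there.

Two pieces $Q$ and $Q'$ are **locked** if there are constraints $a_i$ $(i\in I)$ of $Q$ and $a'_j$ $(j\in J)$ of $Q'$, with $I$ and $J$ not both empty, and strictly positive weights such that, identically on $A$,
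$$\sum_{I}\mu_ia_i+\sum_{J}\mu'_ja'_j=0\qquad\text{and}\qquad\sum_{I}\nu_ia_i-\sum_{J}\nu'_ja'_j=0.\tag{1}$$
They are **compatible** if they share a positive point and are not locked. The *compatibility graph* joins each pair of compatible pieces.

The main results of this section are the following.

**Theorem 1:** $M$ is an MPT model if and only if its compatibility graph is connected. In that case, if no piece has more than $D$ vertices, then $D-1+\lceil\log_2R\rceil$ parameters suffice.

For orders, compatibility is a combinatorial property. Let $\eta_1,\dots,\eta_k$ be the probabilities of one multinomial or the success probabilities of $k$ binomials. Regard a partial order as a directed graph with an arc $i\to j$ for each of its constraints $\eta_i\ge\eta_j$, $i\ne j$.

**Theorem 2:** Two partial orders $P$ and $P'$ are incompatible if and only if there is a set $X$ of at least two categories on which $P\cup P'$ is strongly connected, both before and after the arcs of $P'$ are reversed. Two linear orders are compatible if and only if they differ by a separable permutation, that is, no four categories ranked 1234 by one are ranked 2413 or 3142 by the other.

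The proofs use two lemmas. The first is a theorem of the alternative for bridges.

**Lemma 1:** $Q$ and $Q'$ are compatible if and only if there is a polynomial curve $\alpha$ in $A$ such that $\alpha(0)$ is positive, $\alpha(t)$ is interior to $Q$ for small $t>0$, and $\alpha(t)$ is interior to $Q'$ for small $t<0$.

**Proof.** Suppose that $\alpha$ exists. Then $\alpha(0)$ is a common positive point. If (1) held, let $m$ be the lowest order of vanishing at $0$ among the polynomials $a_i\circ\alpha$ and $a'_j\circ\alpha$ occurring in it. The coefficients of $t^m$ in the $a_i\circ\alpha$ and the $(-1)^ma'_j\circ\alpha$ are non-negative and not all zero. This contradicts the first identity if $m$ is even and the second if $m$ is odd.

Conversely, let the pieces be compatible, with common positive point $x_0$. Let $T_0$ list the constraints of $Q$ and of $Q'$ that vanish at $x_0$. For $m=1,2,\dots$, consider the directions $v$ in $A$ for which
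$$a_i(x_0+v)\ge0\quad\text{and}\quad(-1)^ma'_j(x_0+v)\ge0$$
hold for all members of $T_{m-1}$. If possible, choose such a direction $v_m$ that makes at least one inequality strict; otherwise put $v_m=0$. Let $T_m$ consist of the members for which equality holds.

Stiemke's (1915) lemma states that if finitely many linear forms cannot be made all non-negative with one of them positive, then a strictly positive combination of them vanishes. Two consecutive steps that leave a non-empty list unchanged would therefore give both identities in (1). Hence $T_m$ is eventually empty, and we stop there.

Put $\alpha(t)=x_0+\sum_mt^mv_m$. Along $\alpha$, a constraint removed at step $m$ has its lowest term in degree $m$, with the required sign. Constraints outside $T_0$ are positive near $t=0$. ∎

This proof decides compatibility by a sequence of linear programs. The lemma also shows that pieces with a common interior point are compatible, and that enlarging pieces preserves compatibility.

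The second lemma lets a tree work with polynomials that have zeros inside the parameter range, which a branch probability cannot have. Let $R=2^L$ with $L\ge1$, and take parameters $z\in[0,1]^L$. Using each of them once *draws a corner* $r\in\{1,\dots,R\}$ of this cube, with probability $b_r(z)$. Put
$$t_r=\frac{r-1}{R-1},\qquad\tau=\sum_rt_rb_r,\qquad\text{so that}\qquad|\tau-t_r|\le1-b_r.\tag{2}$$
A tree produces an event of probability $\tau$ by drawing a corner $r$ and then using the constant $t_r$.

For $0<\kappa\le1$, call a polynomial a *$\kappa$-score* if it is the expectation of numbers in $[-\kappa,1]$ attached to the branches of a tree. Running trees in succession shows that products of $\kappa$-scores are $\kappa$-scores.

If $x,v\in\Delta$ and all coordinates of $x$ are at least $\kappa$, then $x+\sigma(v-x)\in\Delta$ for every $\sigma\in[-\kappa,1]$. Consequently $x+g\,(v-x)$ is an MPT map for every $\kappa$-score $g$: on a branch carrying the number $\sigma$, respond according to $x+\sigma(v-x)$.

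**Lemma 2:** Let $h(t)=\prod_{i=1}^m(t-\xi_i)$, where $\xi_i\in[0,1]$ and $|\xi_i-t_r|\ge\rho>0$. Let $K\ge1/(\kappa\rho)$ be an integer. Then $\kappa h(\tau)$ and
$$g_r=b_r^{Km}\,h(\tau)/h(t_r)\tag{3}$$
are $\kappa$-scores of trees of depth at most $L(K+1)m$.

**Proof.** For $\kappa h(\tau)$, draw corners $s_1,\dots,s_m$ and attach $\kappa\prod_i(t_{s_i}-\xi_i)$.

For (3), it suffices to treat one root $\xi$. Draw $K+1$ corners. Attach $1$ if all equal $r$. Attach $(t_s-\xi)/[(K+1)(t_r-\xi)]$ if exactly one differs from $r$ and that one equals $s$. Attach $0$ otherwise. These numbers lie in $[-\kappa,1]$, and their expectation is $b_r^K(\tau-\xi)/(t_r-\xi)$. ∎

If $h\ge0$, it follows that $0\le g_r\le\min\{1,h(\tau)/h(t_r)\}$. Moreover, $g_r=1$ when $b_r=1$.

**Proof of Theorem 1.** *Necessity.* Let $f$ represent $M$. By the face property, $f$ is positive on the open cube. The parameters with generic image form an open dense set.

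Join two such parameters in the open cube by a segment. Along it, every constraint is a non-zero polynomial. Between consecutive zeros of these polynomials, the image stays in the interior of a piece. At a zero, Lemma 1 shows that the pieces occupied just before and just after are compatible. The pieces containing the two end points are therefore joined by a walk in the compatibility graph *that uses only pieces met along the segment*. Every piece can occur at an end point, so the graph is connected.

*Sufficiency.* For $R=1$, mix the vertices. Otherwise, repeat pieces until $R=2^L$, and repeat vertices until each piece has $D$ of them. Let $y\in[0,1]^{D-1}$ parameterize the mixture weights by successive binary choices, and let $q_r(y)$ be the resulting map onto $Q_r$.

*Step 1: A path through all pieces.* This step is a variant of Fernando and Ueno's (2023) Lemma 3.1. Choose switching times $c_j\in(0,1)$, different from all $t_r$, and assign pieces to the resulting intervals. Because the graph is connected, this can be done so that neighbors are compatible and the interval containing $t_r$ receives $Q_r$.

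By Lemma 1 and convexity, there is a continuous path $\tilde\gamma$ of positive points that is polynomial near each $c_j$ and is interior to the assigned piece except possibly at the $c_j$. Put $h(t)=\prod_j(t-c_j)^{2\ell}$, where $2\ell$ exceeds the orders to which the constraints of the adjacent pieces vanish along $\tilde\gamma$ at the $c_j$. For some $\delta>0$, the ball of radius $2\delta h(t)$ about $\tilde\gamma(t)$ lies in the assigned piece for every $t$, and all coordinates of $\tilde\gamma$ are at least $2\delta$.

Let $\pi$ be a polynomial curve in $A$ that agrees with $\tilde\gamma$ to order $2\ell$ at each $c_j$. Then $(\tilde\gamma-\pi)/h$ extends continuously to $[0,1]$. By Weierstrass's theorem, it lies within $\delta$ of a polynomial $p$ with values in the direction space of $A$. The polynomial curve $\gamma=\pi+hp$ is positive, and
$$\text{the ball of radius }\delta h(t)\text{ about }\gamma(t)\text{ lies in the assigned piece.}\tag{4}$$

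A polynomial that is positive on $[0,1]$ has positive coefficients in the Bernstein basis of any sufficiently high degree (Bernstein, 1915). Hence, for some $d$,
$$\gamma(t)=\sum_{j=0}^d\binom djt^j(1-t)^{d-j}x_j$$
with positive vectors $x_j$. They lie in $\Delta$, because the basis polynomials are linearly independent and sum to one. A tree can thus draw a random point $x_j$ with expectation $\gamma(\tau)$. Let $\kappa$ be the smallest coordinate of the $x_j$, and define $g_r$ by (3).

*Step 2: The tree.* Draw $x_j$ as just described, and then draw $N$ corners. If these are not all equal, respond according to $x_j$. If all equal $r$, draw a vertex $v$ of $Q_r$ using $y$, and respond according to $x_j+g_r(v-x_j)$. This gives the MPT map
$$f(z,y)=\gamma(\tau)+\sum_r\varphi_r\,[q_r(y)-\gamma(\tau)],\qquad\varphi_r=b_r^Ng_r.$$
It has $L+D-1$ parameters. At corner $r$ it equals $q_r(y)$, so its image contains $M$.

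*Step 3: The image lies in $M$ for large $N$.* By (2) and (4), there are $\beta\in[1/2,1)$ and $\delta'>0$ such that the ball of radius $\delta'$ about $\gamma(\tau)$ lies in $Q_r$ whenever $b_r\ge\beta$.

If all $b_r<\beta$, then
$$|f-\gamma(\tau)|\le W\beta^{N-1}h(\tau)/\min_rh(t_r).$$
For large $N$ this is at most $\delta h(\tau)$, so that $f\in M$ by (4).

If $\beta\le b_r<1$, write $f=\varphi_rq_r(y)+(1-\varphi_r)[\gamma(\tau)+e]$. Then
$$|e|\le\frac{W\sum_{s\ne r}\varphi_s}{1-\varphi_r}\le\frac{W(1-b_r)^N}{1-b_r}\le2^{1-N}W.$$
For large $N$ this is at most $\delta'$, so that $f\in Q_r$ by convexity. ∎

**Proof of Theorem 2.** Both orders contain the positive point at which all responses are equally likely. Evaluating the first identity of (1) there shows that a lock can involve only constraints of the form $\eta_i-\eta_j$.

A weighted sum of such differences vanishes exactly when the weights form a circulation on the corresponding arcs. A collection of arcs carries a strictly positive circulation exactly when each of its connected components is strongly connected. A lock is therefore a non-empty collection of arcs of $P$ and $P'$ whose components are strongly connected both before and after the arcs of $P'$ are reversed. The categories in one component form a set $X$ as stated. Conversely, given $X$, take all arcs within $X$.

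For linear orders, $P\cup P'$ fails to be strongly connected on $X$ exactly when a non-empty proper subset of $X$ is a top segment of both orders. After reversal, it fails exactly when such a subset is a top segment of $P$ and a bottom segment of $P'$. Compatibility thus means that every subset with at least two elements splits in one of these two ways. This defines the separable permutations, which are those avoiding 2413 and 3142 (Bose, Buss, & Lubiw, 1998). ∎

## Extensions

This section determines how many parameters an exact representation can require, and how well trees can do when there is none.

**The number of parameters.** By Fernando and Ueno's theorem, a representable disjunction of orders on $k$ multinomial probabilities is the image of a polynomial map in $k-1$ variables. Trees can need many more.

**Theorem 3:** Consider one multinomial with $k\ge3$ categories. Every disjunction of partial orders that is an MPT model has a representation with at most $k-1+\lceil\log_2k!\rceil$ parameters. Some such disjunction requires at least $\log_2(k-1)!-3(k-1)$ parameters. Both bounds are $k\log_2k+O(k)$.

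**Proof of Theorem 3.** For the upper bound, split the partial orders into their linear extensions. This gives at most $k!$ pieces, each with $k$ vertices (Klauer et al., 2015). Apply Theorem 1 to these pieces.

For the lower bound, note that a separable permutation of $m$ elements is described by a binary tree with $m$ leaves and one of two marks at each inner node. There are thus at most $8^m$ of them. Greedy selection gives a set $H$ of pairwise incompatible linear orders, all with category 1 on top, such that
$$|H|\ge(k-1)!/8^{k-1}.$$
Let $M$ be the union of their polytopes $Q_\sigma$, $\sigma\in H$, and of $Q_0=\{\eta:\eta_i\ge\eta_1\text{ for all }i\}$. A line from an interior point of $Q_\sigma$ through the uniform distribution continues into the interior of $Q_0$. Hence $Q_0$ is compatible with every $Q_\sigma$, and $M$ is an MPT model.

Let $f$ represent $M$ with $S$ parameters, and put $e_1=(1,0,\dots,0)$. For each $\sigma\in H$, take generic points of $Q_\sigma$ converging to $e_1$, and an accumulation point of preimages of these points. Let $F_\sigma$ be the smallest face of the cube containing it. By the face property, $f=e_1$ throughout $F_\sigma$.

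Because $e_1\notin Q_0$, the face $F_\sigma$ has a convex, relatively open neighborhood $U_\sigma$ in the cube whose image misses $Q_0$. This neighborhood contains a point of the open cube with generic image in $Q_\sigma$. Now apply the segment argument from the proof of Theorem 1 within $U_\sigma$. A walk that starts at $Q_\sigma$ and avoids $Q_0$ cannot move. So every point of $U_\sigma$ that lies in the open cube and has generic image is mapped into the interior of $Q_\sigma$.

Such points are dense, and distinct linear orders have disjoint interiors. The faces $F_\sigma$ are therefore pairwise disjoint. Each contains a corner of the cube, so $2^S\ge|H|$. ∎

**Approximation.** Let $\varepsilon_n(M)$ be the infimum of the Hausdorff distances between $M$ and the MPT models of depth at most $n$, with any number of parameters.

**Theorem 4:** Suppose that all pieces share a positive point, as they do in every disjunction of partial orders, and that $M$ is not an MPT model. Then there are constants $c,C>0$, depending on $M$, such that
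$$e^{-Cn^2}\le\varepsilon_n(M)\le e^{-cn^2}$$
for all large $n$. The upper bound is achieved by models that contain $M$ and have $D-1+\lceil\log_2R\rceil$ parameters. The lower bound holds for all images of cubes under polynomial maps of degree at most $n$.

The proof is in the appendix. The exponent reflects a balance: a curve of degree $n$ can postpone the passage between locked pieces across a number of geometrically shrinking scales proportional to $n$, and no further.

## Application: Monotone Response Styles and Other Disjunctive Hypotheses

**Monotonicity in an unknown direction.** For the opening example, one additional parameter suffices for any number $k$ of confidence levels. Let $u$ be the uniform distribution. For $j<k$, let $u_j$ be uniform on the first $j$ levels and $u'_j$ uniform on the remaining ones. Choose $n\ge2$ with $2^n\ge k$, and put
$$\pi_j=\frac{2^nj/k-1}{2^n-2}\in[0,1],\qquad s_j(z)=(1-\pi_j)z^n+\pi_j[1-(1-z)^n].$$
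Each $s_j$ is the probability of an event in a tree that uses $z$ $n$ times. It increases from $0$ to $1$ and satisfies $s_j(1/2)=j/k$. With free mixture weights $\lambda_j$, define
$$\eta=\lambda_ku+\sum_{j<k}\lambda_j\,[s_j(z)u_j+(1-s_j(z))u'_j].$$

All components pass through $u$ at $z=1/2$. Hence $\eta$ is non-increasing for $z\ge1/2$ and non-decreasing for $z\le1/2$. The values $z=1$ and $z=0$ give Klauer et al.'s trees for the two orders, so the representation is exact. For three levels, $n=2$, $\pi_1=1/6$, and $\pi_2=5/6$. This tree can replace any of the confidence subtrees of the 2HTM.²

**Unimodality.** The orders with peaks at $m$ and at $m+1$ have linear extensions that differ only by exchanging the two top categories. They are therefore compatible, and the set of unimodal distributions is an MPT model.

**Stochastic transitivity.** Weak stochastic transitivity requires $p_{ij}\ge1/2$ whenever $i$ precedes $j$ in some ranking. The strong form adds $p_{il}\ge\max\{p_{ij},p_{jl}\}$ whenever $i$ precedes $j$ and $j$ precedes $l$. Put $p_{ij}=1/2+x_i(t)-x_j(t)$, with small utilities that move linearly so that exactly two of them cross. By Lemma 1, rankings that differ by an adjacent transposition are compatible. Both hypotheses are thus MPT models.

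**Lexicographic orders.** In a $2\times3$ design, suppose that the six success probabilities are ordered lexicographically, with either factor taking priority. One order contains the cells $12,13,21,22$ in this sequence, and the other ranks them $21,12,22,13$. This is the pattern 3142, so the hypothesis is not an MPT model.

**Absolute majorities.** For three categories, consider "$\eta_1\ge1/2$ or $\eta_2\ge1/2$". The curve $(1/2+t-t^2,\ 1/2-t-t^2,\ 2t^2)$ is a bridge between the two triangles, so Fernando and Ueno's results make their union a polynomial image of a disk. But the only common point is $(1/2,1/2,0)$, which is not positive. The union is not an MPT model.

## Discussion

The closure results of Knapp and Batchelder (2004) and Klauer et al. (2015) extend well beyond convex hypotheses, and Theorem 1 locates their limit among unions of polytopes. For up to three categories, every disjunction of orders is representable. For large $k$, most pairs of linear orders are not, since the compatible fraction is at most $8^k/k!$.

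The gap left by a failure closes very quickly. By Theorem 4, a disjunction of orders is either represented exactly at some finite depth or approximated with error $\exp(-\Theta(n^2))$. No other rate occurs.

All of these results concern statistical equivalence. The trees constructed here generally have more parameters than dimensions. An exact representation gives the correct maximized likelihood, but it does not by itself give unique parameter estimates or justify complexity measures that assume identifiability. The smallest depth of an exact representation, and the best constants in Theorem 4, are not determined here.

## Appendix

This appendix proves Theorem 4. Let $u$ be a positive point common to all pieces.

**Upper bound.** Take $R=2^L$ and the maps $q_r$ as in the proof of Theorem 1. Choose interior points $w_r\in Q_r$. Choose $\kappa>0$, no larger than any coordinate of $u$, such that the ball of radius $2RW\kappa$ about each $w_r$ lies in $Q_r$. Put $\rho=1/[4(R-1)]$, and fix $\ell\ge1$ with $[(1-\rho)/(1+\rho)]^{2\ell}\le\kappa$.

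Following Newman's (1964) idea of geometrically spaced zeros, define
$$p(t)=\prod_{i=0}^n(t+\rho2^{-i})^{2\ell}.$$
If $|t|\le\rho2^{-n}$, then $p(t)\le2^{-n^2}$. If $\rho2^{-n}\le t\le1$, then $p(-t)\le\kappa p(t)$. Indeed, no factor grows when $t$ is replaced by $-t$, and for some $i$ the ratio $\rho2^{-i}/t$ lies in $[\rho,1]$.

Put $c_0=0$, $c_R=1$, and $c_j=(t_j+t_{j+1})/2$ for $0<j<R$. Let
$$h_r(t)=\prod_{0<j<r}p(t-c_j)\prod_{r\le j<R}p(c_j-t).$$
Each $h_r$ is non-negative and monic of degree $m=2\ell(n+1)(R-1)$. Its roots lie in $[0,1]$, at distance at least $\rho$ from every $t_s$. Thus $h_r(t_r)\ge\rho^m$, and each factor is at most one on $[0,1]$.

For $t\in[c_{r-1},c_r]$, all arguments of $p$ in $h_r$ are non-negative, and any other $h_s$ reverses at least one of them. So either
$$h_s(t)\le2^{-n^2}\ \text{ for all }s,\qquad\text{or}\qquad h_s(t)\le\kappa h_r(t)\ \text{ for all }s\ne r.\tag{5}$$

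Define $g_r$ by (3) with $h=h_r$. Let $N\ge2$ be the smallest integer with $(1-2\rho)^{N-1}\le\kappa\rho^{m+1}/R$. Then $N=O(n)$.

Draw $N$ corners. If all equal $r$, draw a vertex $v$ of $Q_r$ using $y$, and respond according to $u+g_r(v-u)$. Otherwise, which has probability $\omega=1-\sum_rb_r^N$, choose $r$ uniformly and respond according to $u+\kappa h_r(\tau)(w_r-u)$. By Lemma 2, this is a tree of depth $O(n)$. Its map is
$$f=u+\sum_r\varphi_r(q_r-u)+\sum_r\psi_r(w_r-u),\qquad\varphi_r=b_r^Ng_r,\quad\psi_r=\frac{\kappa\,\omega\,h_r(\tau)}R.$$
At corner $r$ it equals $q_r$, so its image contains $M$.

Suppose that $\tau\in[c_{r-1},c_r]$ and $s\ne r$. By (2), $1-b_s\ge2\rho$. Hence $\omega\ge b_s(1-b_s)\ge\rho b_s$, and
$$\varphi_s\le b_s(1-2\rho)^{N-1}\rho^{-m}h_s(\tau)\le\psi_s.$$
Since $\varphi_r+\psi_r\le b_r^N+\omega\le1$, the point
$$x=(1-\varphi_r-\psi_r)u+\varphi_rq_r+\psi_rw_r$$
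lies in $Q_r$, and $|f-x|\le2W\sum_{s\ne r}\psi_s$.

In the first case of (5), this distance is at most $2RW2^{-n^2}$. In the second, it is at most $2RW\kappa\psi_r$. The difference can then be absorbed by moving $w_r$ within its ball, so that $f\in Q_r$. Depth $O(n)$ therefore gives error at most $2RW2^{-n^2}$. The upper bound follows because $\varepsilon_n$ is non-increasing.

**Lower bound.** By Theorem 1, the compatibility graph is disconnected. Fix generic points $x$ and $x'$ in pieces from different components. Choose $\delta\in(0,1)$ such that every constraint has absolute value at least $2\delta$ at both points.

Fix one lock (1) for each locked ordered pair of pieces. Choose $\kappa\in(0,1/4]$ such that, in each of these identities, $2\kappa$ times the sum of the weights is less than the smallest weight.

Suppose that the image of a cube under a polynomial map of degree at most $n$ has Hausdorff distance $\varepsilon<\delta$ from $M$. Project orthogonally onto $A$ and restrict the map to a suitable segment. This gives a curve $\alpha:[0,1]\to A$ of degree at most $n$ that stays within $\varepsilon$ of $M$, starts within $\varepsilon$ of $x$, and ends within $\varepsilon$ of $x'$.

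For every constraint $a$, the polynomial $g=a\circ\alpha$ satisfies $|g(0)|,|g(1)|\ge\delta$, with the same signs as $a(x)$ and $a(x')$. Also $|g|\le B$ on $[0,1]$, where $B$ depends only on $M$. Markov's inequality gives $|g'|\le2n^2B$ there. With $s_0=\delta/(4n^2B)$, every zero of $g$ in $[0,1]$ is therefore at distance at least $2s_0$ from both ends.

*Step 1: A scale at which all constraints are nearly monomials.* List the complex zeros $\zeta$ of all the polynomials $g$, with multiplicity. There are at most $En$ of them, where $E$ is the number of constraints. For a zero $c\in[0,1]$, consider
$$\sum_\zeta\min\left\{\frac{|\zeta-c|}s,\frac s{|\zeta-c|}\right\},\tag{6}$$
where terms with $\zeta=c$ are zero. Each term has integral at most $2$ with respect to $ds/s$. Put $T=2En/\kappa$. By averaging, there is an $s=s(c)\in[s_0e^{-T},s_0]$ at which (6) is at most $\kappa$.

Each zero is then either *inner*, with $|\zeta-c|\le\kappa s$, or *outer*, with $|\zeta-c|\ge s/\kappa$. Let $g$ have leading coefficient $\lambda$ and $m_g$ inner zeros, and put
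$$G_g=\lambda s^{m_g}\prod_{\text{outer zeros of }g}(c-\zeta).$$
This number is real and non-zero. Factoring $g$ gives, for complex $w$ with $|w|=1$,
$$g(c+sw)=G_g\,w^{m_g}\,[1+e_g(w)],\qquad|e_g(w)|\le e^\kappa-1\le2\kappa.\tag{7}$$

Inner zeros satisfy $|\zeta|\le2$, and outer zeros satisfy $|\zeta|\le(2/s)|c-\zeta|$. Hence $\delta\le|g(0)|\le(2/s)^n|G_g|$, and
$$|g(c\pm s)|\ge\varepsilon_n^*:=\frac\delta2\left(\frac{s_0e^{-T}}2\right)^n.$$
Since $T=O(n)$, we have $\varepsilon_n^*\ge e^{-Cn^2}$ for a constant $C$ depending only on $M$. Assume, for a contradiction, that $\varepsilon<\varepsilon_n^*$.

*Step 2: The pieces on the two sides are compatible.* The point $\alpha(c+s)$ is within $\varepsilon$ of some piece $Q$. The constraints of $Q$ are at least $-\varepsilon$ there and exceed $\varepsilon$ in absolute value, so they are positive. Thus $\alpha(c+s)$ is interior to $Q$. Likewise, $\alpha(c-s)$ is interior to some piece $Q'$. By (7), $G_g>0$ for the constraints of $Q$, and $(-1)^{m_g}G_g>0$ for those of $Q'$.

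Suppose that $Q$ and $Q'$ are locked. Among the constraints in the fixed lock, take one for which $|G_g|$ is largest. Call this value $G$ and its exponent $m$. Use the first identity of (1) if $m$ is even and the second if $m$ is odd. Substitute $\alpha(c+sw)$, divide by $w^m$, and average over the unit circle.

Main terms in (7) with $m_g\ne m$ average to zero. Those with $m_g=m$ all contribute positively, and together they contribute at least $G$ times the smallest weight. The error terms contribute at most $2\kappa G$ times the sum of the weights in absolute value. By the choice of $\kappa$, the total is not zero, which contradicts (1). Since both pieces contain $u$, they are compatible.

*Step 3: Following the curve.* Select a zero $c\in[0,1]$ with the largest $s(c)$, discard all zeros in $[c-s(c),c+s(c)]$, and repeat. A zero $c'$ selected later is outer for $c$, so $|c'-c|\ge4s(c)$, while $s(c')\le s(c)$. The selected intervals are therefore disjoint. They lie in $(0,1)$ and cover all zeros in $[0,1]$.

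Between these intervals no constraint changes sign, so the curve stays in the interior of the same pieces. Across each interval it passes between compatible pieces. This gives a walk in the compatibility graph from the piece containing $x$ to the piece containing $x'$, contrary to their choice. Hence $\varepsilon\ge\varepsilon_n^*\ge e^{-Cn^2}$. ∎

## Footnotes

¹ These assumptions lose no generality for the question of exact representation. Categories with probability zero throughout $M$ can be deleted. If a finite union of polytopes is an MPT model, the preimage of a piece with smaller affine hull than $M$ is nowhere dense in the cube. By continuity, the remaining pieces already cover $M$.

² Substitution carries each exact representation over to larger models whose link probabilities are constrained in the same way. The impossibility results concern the constrained probabilities themselves. A larger model that does not identify them may still be representable.
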